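# Actuator Requirements for Contraction Control of Odeco Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent linear matrix inequality (LMI) certifies feedback contraction of orthogonally decomposable (odeco) polynomial systems on a modal box, for a given input matrix. In this article, we ask how few actuators suffice when the input matrix is free, and whether more general controllers need fewer. The answer depends on the intervals swept by the $R$ modal differential rates. For intervals of comparable widths, we give a formula for the minimal number, up to a factor depending only on the width ratio. The formula also holds for linear time-invariant controllers of any order that must achieve the rate at every operating point. When the rates follow a fixed bounded density and the widths have order $\delta\to0$, with $R\gg\ln(1/\delta)$, both minimal numbers are asymptotic to $UR/\ln(1/\delta)$, where $U$ is the supremum of a Green potential. If no interval lies in the interior of another, arbitrarily large rates require exactly $\max\{\omega,\lceil R/2\rceil\}$ actuators, where $\omega$ is the largest overlap. With $m<R/2$ actuators and rates in a fixed range, no causal controller, even a nonlinear one, tracks all references in the box faster than $O(\delta^{-1/(\lceil R/m\rceil-2)})$. This exponent is attained.

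## I. Introduction

Contraction theory studies the convergence of trajectories toward one another through the Jacobian of the dynamics [2]. For polynomial systems with odeco coefficient tensors, this Jacobian is diagonal in a fixed basis. Mao, Dong, and Chen [1] used this fact to reduce feedback synthesis on a modal box to a vertex LMI. They made its feasibility explicit when a single modal direction is unactuated, and observed that a nondiagonal metric can exploit differences between modal rates. In their three-mode example, two actuators certify every rate. This raises the question of how many modes one actuator can serve.

For a known diagonal linear system, one actuator serves any number of distinct modes [3]. The cost in control energy is studied in [4]–[6], where eigenvalue clustering, logarithmic capacity, and the ratio of states to inputs appear. Those bounds do not restrict feasibility when gains are unlimited. With one input, pole placement can be severely ill conditioned [7], and exponentially close plants can fail to share a stabilizing static gain [8]. Wei [9] characterized uncertainty patterns that can be quadratically stabilized at any size, and Liu et al. [10] select inputs using a sufficient robustness condition. To our knowledge, matching upper and lower bounds on the number of actuators have not been available, even for diagonal linear systems with interval poles.

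In this article, we derive such bounds for the LMI, for linear dynamic feedback at all operating points, and for causal nonlinear tracking of all references in the box. For rate intervals of comparable widths, we determine the first two numbers up to a constant factor. For regularly distributed rates, we find the asymptotic constant. For non-nested intervals and large rates, we determine all three numbers exactly. Every upper bound is attained by connecting each mode to at most one actuator.

Several ingredients are classical. The upper bounds combine pole mirroring with the $H_\infty$ approach to quadratic stability [13]. The lower bound for linear feedback uses the slit-plane argument for one real parameter [11] and Jensen's formula, as in [12]. Its new step is to treat all parameters together through an interpolation formula whose degree is the number of inputs. The lower bound for nonlinear feedback uses a Krylov dimension count, as in [4]–[6], and a norm built from closed-loop trajectories, in the spirit of [14].

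Section II defines the three actuator numbers, and Section III shows when modes can share an actuator. Section IV treats linear feedback, and Section V treats nonlinear feedback and large rates. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Modal Rate Intervals

Let $\mathscr A=\sum_{r=1}^R\lambda_r\mathbf u_r^{\circ k}$, with $k\ge3$, $\lambda_r\ne0$, and orthonormal $\mathbf u_r$. In the coordinates $z_r=\mathbf u_r^\top\mathbf x$, the system $\dot{\mathbf x}=\mathscr A\mathbf x^{k-1}$ with an input $\mathbf u$ and a load $\mathbf g$ becomes

$$\dot{\mathbf z}=\mathbf f(\mathbf z)+\mathbf B\mathbf u+\mathbf g(t),\qquad f_r(\mathbf z)=\lambda_rz_r^{k-1},\qquad \mathbf B\in\mathbb R^{R\times m}.$$

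All statements concern these active coordinates. Fix a compact box $\Omega\subset\mathbb R^R$ with nonempty interior. On $\Omega$, the modal rate $(k-1)\lambda_rz_r^{k-2}$ sweeps an interval $I_r=[d_r^-,d_r^+]$ of width $\delta_r>0$. The Jacobian therefore ranges over

$$\mathcal D=\{\operatorname{diag}(d_1,\ldots,d_R):d_r\in I_r\}.$$

Given a target rate $\beta>0$, we put $p_r=d_r^++\beta$.

A *reference* is a locally absolutely continuous path $\mathbf z_d:[0,\infty)\to\Omega$. It is an uncontrolled trajectory for the load $\mathbf g=\dot{\mathbf z}_d-\mathbf f(\mathbf z_d)$, and the error $\mathbf e=\mathbf z-\mathbf z_d$ satisfies

$$\dot{\mathbf e}=\mathbf f(\mathbf z_d+\mathbf e)-\mathbf f(\mathbf z_d)+\mathbf B\mathbf u.\tag{1}$$

A *causal controller* assigns a locally integrable input to each pair $(\mathbf e(0),\mathbf z_d)$, so that $\mathbf u|_{[0,t]}$ depends only on $\mathbf e(0)$ and $\mathbf z_d|_{[0,t]}$. This covers all well-posed deterministic feedback laws without preview, including nonlinear, gain-scheduled, and adaptive ones.

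### B. Three Actuator Numbers

**Definition 1.** Let $m_{\rm LMI}(\beta)$, $m_{\rm lin}(\beta)$, and $m_{\rm cau}(\beta)$ be the least numbers of columns of a matrix $\mathbf B$ with the following respective properties.

(i) There exist $\mathbf X\succ0$ and $\mathbf K$ such that

$$(\mathbf D-\mathbf B\mathbf K)\mathbf X+\mathbf X(\mathbf D-\mathbf B\mathbf K)^\top+2\beta\mathbf X\prec0,\qquad \mathbf D\in\mathcal D.\tag{2}$$

(ii) There exists a real controller $\dot{\boldsymbol\xi}=\mathbf A_c\boldsymbol\xi+\mathbf B_c\mathbf e$, $\mathbf u=-\mathbf K\mathbf e-\mathbf K_c\boldsymbol\xi$, of any finite order, such that for every $\mathbf D\in\mathcal D$ all eigenvalues of

$$\mathbf A_{\rm cl}(\mathbf D)=\begin{bmatrix}\mathbf D-\mathbf B\mathbf K&-\mathbf B\mathbf K_c\\ \mathbf B_c&\mathbf A_c\end{bmatrix}$$

have real part less than $-\beta$.

(iii) There exist a causal controller and $M,\epsilon_0>0$ such that $\|\mathbf e(t)\|\le Me^{-\beta t}\|\mathbf e(0)\|$ for all $t\ge0$, all references, and all $\|\mathbf e(0)\|\le\epsilon_0$.

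With $\mathbf Y=\mathbf K\mathbf X$, condition (i) is the strict form of the vertex LMI in [1, Prop. 9]. Condition (ii) is necessary for one linear controller to give contraction at a rate above $\beta$ around every constant reference. This is so for every metric, including state-dependent, load-dependent, and non-Euclidean ones.

Condition (i) clearly implies (ii). It also implies (iii) with $\mathbf u=-\mathbf K\mathbf e$, because the averaged Jacobian in (1) lies within $O(\|\mathbf e\|)$ of $\mathcal D$ and (2) persists near $\mathcal D$. Hence

$$m_{\rm lin}\le m_{\rm LMI},\qquad m_{\rm cau}\le m_{\rm LMI}.$$

We will use the Hautus obstruction [3] in the following form.

**Lemma 1.** If $s$ lies in more than $m$ of the intervals $I_r$, then $\mathbf D\boldsymbol\eta=s\boldsymbol\eta$ for some $\mathbf D\in\mathcal D$ and some nonzero $\boldsymbol\eta\in\ker\mathbf B^\top$. Under (ii), this forces $s<-\beta$.

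*Proof.* The corresponding rows of $\mathbf B$ are dependent. Let $\boldsymbol\eta$ be a dependence among them, and set $d_r=s$ on these rows. Then $[\boldsymbol\eta^\top\ \mathbf 0]$ is a left eigenvector of $\mathbf A_{\rm cl}(\mathbf D)$ with eigenvalue $s$. ∎

## III. Actuator Sharing

Call a set of modes a *group* if (2), restricted to these modes, is feasible with $\mathbf B=\mathbf 1$. A single mode is a group, and a mode with $p_r<0$ needs no actuator. Taking $\mathbf X$ block diagonal shows that $m_{\rm LMI}\le m$ whenever the remaining modes can be partitioned into $m$ groups.

**Lemma 2.** The following sets are groups.

(i) Two modes with disjoint intervals, for every $\beta$.

(ii) A set $S$ of modes with distinct $p_r>0$ such that

$$\sum_{r\in S}\frac{\delta_r\Pi_r}{p_r}<\frac13,\qquad \Pi_r=\prod_{q\in S\setminus\{r\}}\frac{p_r+p_q}{|p_r-p_q|}.\tag{3}$$

*Proof.* Part (i) is a case of the criterion following [1, Prop. 10]. That proposition states that (2) is feasible if and only if some $\mathbf X\succ0$ satisfies $\boldsymbol\eta^\top(\mathbf D+\beta\mathbf I)\mathbf X\boldsymbol\eta<0$ for all nonzero $\boldsymbol\eta\in\ker\mathbf B^\top$ and all vertices $\mathbf D$ of $\mathcal D$. Suppose $d_1^+<d_2^-$, and let $\boldsymbol\eta=(1,-1)^\top$. For each $\epsilon>0$, some $\mathbf X\succ0$ has $\mathbf X\boldsymbol\eta=(1+\epsilon,1)^\top$, since this vector has positive inner product with $\boldsymbol\eta$. The expression then equals $d_1-d_2+\epsilon(d_1+\beta)$, which is negative for small $\epsilon$.

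For (ii), define the row vector $\mathbf K$ by

$$1+\sum_{r\in S}\frac{K_r}{s-p_r}=\prod_{r\in S}\frac{s+p_r}{s-p_r},$$

so that $|K_r|=2p_r\Pi_r$. The matrix $\mathbf A=\operatorname{diag}(p_r)-\mathbf 1\mathbf K$ has eigenvalues $-p_r$. On the imaginary axis the product has modulus one, so the Sherman–Morrison formula and $\Pi_r\ge1$ give

$$\big|[(s\mathbf I-\mathbf A)^{-1}]_{qr}\big|\le\frac1{p_q}+\frac{|K_r|}{p_qp_r}\le\frac{3\Pi_r}{p_q}.$$

Let $\boldsymbol\Gamma=\operatorname{diag}(\sqrt{p_r\delta_r\Pi_r})$, $\mathbf E=\operatorname{diag}(\delta_r)\boldsymbol\Gamma^{-1}$, and $\gamma_r=\sqrt{\delta_r\Pi_r/p_r}$. On the axis, the entries of $\boldsymbol\Gamma(s\mathbf I-\mathbf A)^{-1}\mathbf E$ are bounded by $3\gamma_q\gamma_r$. Its $H_\infty$ norm is therefore at most $3\sum_r\gamma_r^2<1$.

Since $\mathbf A$ is Hurwitz, the bounded real lemma [15] provides $\mathbf X\succ0$ with

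$$\mathbf A\mathbf X+\mathbf X\mathbf A^\top+\mathbf E^2+\mathbf X\boldsymbol\Gamma^2\mathbf X\prec0.$$

Every matrix $\mathbf D+\beta\mathbf I-\mathbf 1\mathbf K$ equals $\mathbf A+\mathbf E\boldsymbol\Theta\boldsymbol\Gamma$ for a diagonal $\boldsymbol\Theta$ with $\|\boldsymbol\Theta\|\le1$. The inequality $\mathbf E\boldsymbol\Theta\boldsymbol\Gamma\mathbf X+\mathbf X\boldsymbol\Gamma\boldsymbol\Theta\mathbf E\preceq\mathbf E^2+\mathbf X\boldsymbol\Gamma^2\mathbf X$ now gives (2). ∎

The function $\ln\frac{s+p}{|s-p|}$, for $s,p>0$, is the Green function of the right half-plane. Thus, (3) roughly requires the potential created at $p_r$ by the rest of the group to stay below $\ln(p_r/\delta_r)$. We next show that general input matrices and controllers face a similar restriction.

## IV. Actuator Requirements for Linear Feedback

### A. A Potential Inequality

**Proposition 1.** Let $0<a<\rho<1$, and suppose that $\mathbf B$ has $m\ge1$ columns and satisfies Definition 1(ii). Fix $s_0>0$, and put $\zeta(s)=(s-s_0)/(s+s_0)$. Let $\mathcal I$ be a set of $N$ modes. For $r\in\mathcal I$, let $J_r\subset I_r+\beta$ be a closed interval of length $\delta>0$ with $\ell_r:=\max_{J_r}|\zeta|\le a$. Then

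$$\sum_{r\in\mathcal I}\ln\frac\rho{\ell_r}\le m\ln\Big[\frac{Cs_0}\delta\Big(1+\frac Nm\Big)\Big]+\max_{T\subset\mathcal I,\ |T|\le m}\ \sum_{r\in T}\ln\frac1{\ell_r},\tag{4}$$

where $C$ depends only on $a$ and $\rho$.

*Proof.* Rescaling time, we may take $s_0=1$. Freeze the rates outside $\mathcal I$, write $v_r=d_r+\beta$ for $r\in\mathcal I$, and let

$$\chi(s;\mathbf v)=\det\big((s-\beta)\mathbf I-\mathbf A_{\rm cl}(\mathbf D)\big).$$

By hypothesis, $\chi\ne0$ when $\operatorname{Re}s\ge0$ and all $v_r\in J_r$.

Row $r$ of this determinant is $s-v_r$ times a coordinate vector, plus $\mathbf B_r[\mathbf K\ \mathbf K_c]$, where $\mathbf B_r$ is row $r$ of $\mathbf B$. Any $m+1$ rows of the second kind are dependent. Expanding by multilinearity in the rows $r\in\mathcal I$ gives

$$\frac{\chi(s;\mathbf v)}{\prod_{r\in\mathcal I}(s-v_r)}=F\Big(s;\Big(\frac1{s-v_r}\Big)_{r\in\mathcal I}\Big),\qquad F(s;\mathbf y)=\sum_{|S|\le m}c_S(s)\prod_{r\in S}y_r,$$

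with polynomials $c_S$ independent of $\mathbf v$. Thus, $F$ is multi-affine in $\mathbf y$ and has total degree at most $m$ in $\mathbf y$.

Let $v_r^1$ be an endpoint of $J_r$ farthest from $1$, and let $v_r^0\in J_r$ be at distance $\delta/4$ from it. Since $|v_r^1-1|\ge\max\{\delta/2,\ell_r\}$, both points are at distance at least $\ell_r/2$ from $1$. For $S\subset\mathcal I$, let $\mathbf v^S$ have entries $v_r^1$ on $S$ and $v_r^0$ elsewhere. Put

$$\chi_S(s)=\chi(s;\mathbf v^S),\qquad \phi_S(s)=\frac{\chi_S(s)}{\prod_r(s-v_r^S)}.$$

Let $\mathcal C$ be the circle $|\zeta|=\rho$. Note that $1/C\le|s-v|\le C$ for $s\in\mathcal C$ and $v\in J_r$.

*Step 1: comparison of nearby vertices.* Suppose $S$ and $S'$ differ in one element. Since $\chi$ is affine in each $v_r$, no convex combination of $\chi_S$ and $\chi_{S'}$ vanishes in the right half-plane. Their quotient therefore omits $(-\infty,0]$. Its principal square root $\psi$ has positive real part, and $\psi(1)>0$ because the data are real. Carathéodory's inequality gives $|\psi|\le\frac{1+\rho}{1-\rho}\psi(1)$ on $\mathcal C$.

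Choose $S_*$ to maximize $|\chi_S(1)|$ over $|S|\le m$. Every such $S$ differs from $S_*$ in at most $2m$ elements, so $|\chi_S|\le C^m|\chi_{S_*}|$ on $\mathcal C$. The denominators of $\phi_S$ and $\phi_{S_*}$ also differ in at most $2m$ factors. Hence

$$|\phi_S(s)|\le C^m|\phi_{S_*}(s)|,\qquad s\in\mathcal C,\quad |S|\le m.\tag{5}$$

*Step 2: extrapolation.* Let $y_r^*=1/(1-v_r^{S_*})$, so that $|y_r^*|\le2/\ell_r$. For $s\in\mathcal C$, define $t_r\in\mathbb C$ by

$$y_r^*=\frac{1-t_r}{s-v_r^0}+\frac{t_r}{s-v_r^1}.$$

Then $|t_r|\le C/(\delta\ell_r)$. We may take $C\ge\delta$, since $\delta$ is bounded in terms of $a$. Multi-affine interpolation and the degree bound give

$$F(s;\mathbf y^*)=\sum_{|T|\le m}\Big(\prod_{r\in T}t_r\Big)\sum_{S\subset T}(-1)^{|T\setminus S|}\phi_S(s).$$

There are at most $\binom{N+m}m\le[e(1+N/m)]^m$ sets $T$, and each has at most $2^m$ subsets. Writing $W$ for the right-hand side of (4), we obtain from (5)

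$$\ln|F(s;\mathbf y^*)|\le\ln|\phi_{S_*}(s)|+W,\qquad s\in\mathcal C.\tag{6}$$

*Step 3: averaging.* Average (6) with respect to $\arg\zeta$. The function $F(\cdot\,;\mathbf y^*)$ is a polynomial, and $F(1;\mathbf y^*)=\phi_{S_*}(1)\ne0$. By subharmonicity, the mean of the left-hand side is at least $\ln|\phi_{S_*}(1)|$.

Inside $\mathcal C$, the function $\phi_{S_*}$ has no zeros, and its poles are the $N$ points $v_r^{S_*}$, counted with multiplicity. By Jensen's formula, the mean of $\ln|\phi_{S_*}|$ equals

$$\ln|\phi_{S_*}(1)|-\sum_r\ln\frac{\rho}{|\zeta(v_r^{S_*})|}.$$

Since $|\zeta(v_r^{S_*})|\le\ell_r$, inequality (4) follows. ∎

Neither the order of the controller nor its gains appear in (4). Apart from the $m$ modes nearest to $s_0$, each actuator can offset a potential of about $\ln(s_0/\delta)$, which matches (3).

### B. The Number of Actuators at a Prescribed Rate

Let $\mathcal P=\{r:p_r\ge0\}$. If $\mathcal P$ is empty, no actuator is needed. Otherwise, given $\delta>0$, define the *crowding index*

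$$\Phi=\max_{r\in\mathcal P}\sum_{q\in\mathcal P}\frac{G_{rq}}{G_{rr}},\qquad G_{rq}=\ln\frac{p_r+p_q+2\delta}{|p_r-p_q|+\delta}.$$

It takes $O(R^2)$ operations to evaluate.

**Proposition 2.** Suppose that $\mathcal P\ne\emptyset$ and $\delta\le\delta_r\le\kappa\delta$ for $r\in\mathcal P$. Then

$$c\,\Phi\le m_{\rm lin}(\beta)\le m_{\rm LMI}(\beta)\le C_\kappa\Phi,$$

where $c>0$ is absolute and $C_\kappa$ depends only on $\kappa$.

*Proof.* All modes below belong to $\mathcal P$. Put $w_r=p_r+\delta\ge\delta$ and $h(w)=\ln(2w/\delta)$. Then

$$G_{rq}=\ln\Big(1+\frac{2\min\{w_r,w_q\}-\delta}{|w_r-w_q|+\delta}\Big)>0,\qquad G_{rr}=h(w_r)\ge\ln2,\tag{7}$$

and $\Phi\ge1$.

*Lower bound.* Let $m=m_{\rm lin}$, which is positive by Lemma 1. We claim that, for $w\ge\delta$,

$$\Sigma(w):=\sum_{|w_q-w|\le w/8}\ln\frac{2w}{|w_q-w|+\delta}\le Cm\,h(w).\tag{8}$$

Each summand lies between $\ln(16/9)>1/2$ and $h(w)$.

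If $w\le16\delta$, each interval $[p_q-\delta,p_q]$ in the sum contains one of $0,\delta,\ldots,17\delta$. Lemma 1 bounds the number of summands by $18m$, which gives (8).

If $w>16\delta$, apply Proposition 1 to these modes with $s_0=w$, $J_q=[p_q-\delta,p_q]$, $a=1/7$, and $\rho=1/2$. This is allowed because $J_q\subset[3w/4,5w/4]$. Moreover,

$$\frac{2\delta}{9w}\le\ell_q\le\frac{8(|w_q-w|+\delta)}{7w}.$$

Since $\ln(\rho/\ell_q)>1$, each summand in (8) is at most $3\ln(\rho/\ell_q)$. Using $N\le2\Sigma(w)$ in (4) gives

$$\Sigma(w)/m\le Ch(w)+C\ln\big(1+2\Sigma(w)/m\big).$$

The last term is at most $\Sigma(w)/(2m)+C$, so (8) follows.

Covering $[w,2w]$ by a bounded number of windows in (8) shows that it contains at most $Cm\,h(w)$ of the points $w_q$. Now fix $r$. The modes with $|w_q-w_r|\le w_r/8$ contribute at most $2\Sigma(w_r)$ to $\sum_qG_{rq}$. For the other modes, (7) gives $G_{rq}\le18\min\{w_r/w_q,w_q/w_r\}$. Summing over the bands $[2^jw_r,2^{j+1}w_r]$ yields

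$$\sum_qG_{rq}\le CmG_{rr}+Cm\sum_{j\in\mathbb Z}2^{-|j|}(G_{rr}+|j|)\le CmG_{rr}.$$

Thus $\Phi\le Cm$.

*Upper bound.* Choose an integer $j_0\ge2$ with $3\kappa\sum_{j\ge j_0}j2^{-j/2}<1/3$. Among the modes with $w_r<2^{j_0}\delta$, we have $G_{rq}\ge\ln(1+2^{-j_0})$ and $G_{rr}\le(j_0+1)\ln2$. There are therefore at most $C_\kappa\Phi$ such modes, and we give each its own actuator.

Sort the other modes by $w_r$, and deal them cyclically into $\bar m=\lceil4\Phi\rceil$ classes. By (7), $G_{rq}$ is nonincreasing as $q$ moves away from $r$ in this order. Each term from the class $S$ of $r$ is thus at most the mean of the $\bar m$ consecutive terms that end at it, counting outward from $r$. These blocks are disjoint, so

$$\sum_{q\in S\setminus\{r\}}G_{rq}\le\frac{\Phi\,G_{rr}}{\bar m}\le\frac{G_{rr}}4.\tag{9}$$

In particular, $|p_r-p_q|+\delta\ge w_r(2w_r/\delta)^{-1/4}\ge2\delta$ for $q\in S\setminus\{r\}$. Hence $|p_r-p_q|\ge\delta$, and (7) gives

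$$\frac{p_r+p_q}{|p_r-p_q|}\le1+2(e^{G_{rq}}-1)\le e^{2G_{rq}}.$$

By (9), $\Pi_r\le(2w_r/\delta)^{1/2}$.

Two modes in the band $2^j\delta\le w<2^{j+1}\delta$ have $G_{rq}\ge\ln2$. By (9), the class $S$ has at most $1+(j+2)/4\le j$ members in this band. Since $p_r\ge w_r/2$, each contributes at most $3\kappa2^{-j/2}$ to (3). The choice of $j_0$ therefore makes every class a group. ∎

For comparable widths, dense input matrices, dynamic linear compensation, and general metrics together save at most a constant factor over the LMI. The lower bound applies verbatim to any subfamily of modes. For arbitrary widths, one can therefore split the modes into dyadic width classes. The largest of their crowding indices determines both actuator numbers within a factor $O(1+\ln\kappa)$.

### C. The Sharp Constant

Fix $\beta$ and $\kappa$. Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with bounded density and $\mu((0,\infty))>0$. Define

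$$U_\mu=\sup_{s>0}\int_0^\infty\ln\frac{s+p}{|s-p|}\,d\mu(p)\in(0,\infty).$$

**Proposition 3.** Consider systems with $\mu((-\infty,p_r])=r/R$ and $\delta\le\delta_r\le\kappa\delta$ for all $r$. If $\delta\to0$ and $R/\ln(1/\delta)\to\infty$, then

$$m_{\rm lin}(\beta)\sim m_{\rm LMI}(\beta)\sim\frac{U_\mu R}{\ln(1/\delta)}.$$

*Proof.* Write $h=\ln(1/\delta)$, and fix $\theta\in(0,1/2)$. At most $CR\delta^\theta+1=o(R/h)$ modes have $0\le p_r<\delta^\theta$. Give each its own actuator. Deal the modes with $p_r\ge\delta^\theta$ cyclically into

$$\bar m=\Big\lceil\frac{U_\mu R}{(1-2\theta)h}\Big\rceil$$

classes. The mass of $\mu$ between consecutive members of a class is $\bar m/R$, and the Green function decreases on either side of its pole. Comparing sums with integrals gives

$$\ln\Pi_r\le U_\mu R/\bar m\le(1-2\theta)h.$$

Each class has $O(h)$ members, so the sum in (3) is $O(h\delta^\theta)$ and tends to zero. Letting $\theta\to0$ proves $\limsup m_{\rm LMI}h/R\le U_\mu$.

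Now let $m=m_{\rm lin}$. Then $m\ge1$ eventually, and $m=o(R)$ by the upper bound. Fix $s_0>0$ and $0<a<\rho<1$. Apply Proposition 1 to all modes for which $J_r=[p_r-\delta,p_r]$ lies in $\{|\zeta|\le a\}$.

For $0<\tau<a$, the function $\varphi_\tau=\ln^+(a/\max\{|\zeta|,\tau\})$ is continuous with compact support in $(0,\infty)$. The left-hand side of (4) is at least

$$\sum_{r=1}^R\min_{J_r}\varphi_\tau=R\int\varphi_\tau\,d\mu+o(R),$$

because the empirical measures of the $p_r$ converge weakly to $\mu$.

The first term on the right of (4) is at most $mh+o(R)$. For the second, note that $\ell_r\ge c\max\{\delta,|p_r-s_0|\}$. The points $p_r$ are at least $c/R$ apart, so the $(j+1)$th nearest to $s_0$ is at distance at least $cj/R$. The second term is therefore at most

$$h+C+\sum_{j=1}^m\ln\frac{CR}j\le h+C+m\ln\frac{CR}m=o(R).$$

Thus $\liminf mh/R\ge\int\varphi_\tau\,d\mu$. Let $\tau\to0$ and $a\to1$, and take the supremum over $s_0$. ∎

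In this regime, the vertex LMI with cyclic wiring is asymptotically optimal among all input matrices and all linear time-invariant controllers.

## V. Extension to Nonlinear Feedback

### A. A Speed Limit for Causal Controllers

A gain-scheduled controller can evade Proposition 1 at constant references, since it may use a different gain at each one. Moving references restore an obstruction.

**Lemma 3.** Suppose that $\mathbf B$ satisfies Definition 1(iii). Then there is a norm $\nu$ on $\mathbb R^R$ with the following property. If $\mathbf D:[0,T]\to\mathcal D$ is real analytic, $\dot{\boldsymbol\eta}=-\mathbf D(t)\boldsymbol\eta$, and $\mathbf B^\top\boldsymbol\eta\equiv0$, then

$$\nu(\boldsymbol\eta(T))\ge e^{\beta T}\nu(\boldsymbol\eta(0)).$$

*Proof.* For $0<\epsilon\le\epsilon_0$, let

$$\nu_\epsilon(\boldsymbol\eta)=\epsilon^{-1}\sup e^{\beta t}|\boldsymbol\eta^\top\mathbf e(t)|,$$

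where the supremum is over all $t\ge0$, all references, and all $\|\mathbf e(0)\|\le\epsilon$. These are norms with $\|\boldsymbol\eta\|\le\nu_\epsilon(\boldsymbol\eta)\le M\|\boldsymbol\eta\|$, so $\nu=\limsup_{\epsilon\to0}\nu_\epsilon$ is a norm.

Each modal rate maps a subinterval of the corresponding side of $\Omega$ bijectively onto $I_r$, and its inverse is a real root. Hence $\mathbf D(\cdot)$ is the Jacobian along a continuous path $\bar{\mathbf z}$ in $\Omega$. By analyticity, the coordinates of this path are monotone and $C^1$ between finitely many points, so the path is absolutely continuous.

Take any solution in the supremum and any time $t$. Keep its reference up to time $t$. Then move linearly to $\bar{\mathbf z}(0)$ in time $\epsilon$, follow $\bar{\mathbf z}$, and remain at its endpoint. By causality, $\mathbf e(t)$ is unchanged. At all later times, $\|\mathbf e\|\le M\epsilon e^{-\beta t}$.

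During the linear transition, (1) shows that $\boldsymbol\eta(0)^\top\mathbf e$ has derivative $O(\|\mathbf e\|)$, since the input cancels. Along $\bar{\mathbf z}$ the linear terms cancel as well, so $\boldsymbol\eta(\tau)^\top\mathbf e(t+\epsilon+\tau)$ has derivative $O(\|\mathbf e\|^2)$. Therefore

$$|\boldsymbol\eta(0)^\top\mathbf e(t)|\le|\boldsymbol\eta(T)^\top\mathbf e(t+\epsilon+T)|+C\epsilon^2e^{-\beta t},$$

with $C$ independent of $\epsilon$, $t$, and the solution. It follows that $\nu_\epsilon(\boldsymbol\eta(0))\le e^{-\beta T}\nu_\epsilon(\boldsymbol\eta(T))+C\epsilon$. Let $\epsilon\to0$. ∎

Combining Lemmas 1 and 3 shows that, under (iii), no point $s>-\beta$ lies in more than $m$ intervals. The next result needs no overlap.

**Proposition 4.** Suppose that $\mathbf B$ has $m\ge1$ columns and satisfies Definition 1(iii). Suppose that $N>2m$ of the intervals have width at least $\delta$ and lie in $[d_0-L,d_0+L]$. Then

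$$\beta+d_0\le15L\,(2L/\delta)^{1/\sigma},\qquad \sigma=\lceil N/m\rceil-2.\tag{10}$$

*Proof.* We may assume $\beta+d_0>0$. Write the midpoints of these intervals as $d_0+b_r$, and let $\mathbf Z=\operatorname{diag}(b_r)$, with $b_r=0$ for the other modes. Since $(\sigma+1)m<N$, some $\boldsymbol\eta_0\ne0$ supported on the $N$ modes satisfies $\mathbf B^\top\mathbf Z^j\boldsymbol\eta_0=0$ for $0\le j\le\sigma$. Define

$$E(x)=\sum_{j=0}^\sigma\frac{x^j}{j!},\qquad \mathbf q(t)=E(-t\mathbf Z)\boldsymbol\eta_0,\qquad \boldsymbol\eta(t)=e^{-d_0t}\mathbf q(t).$$

Then $\mathbf B^\top\boldsymbol\eta\equiv0$. On the $N$ modes, $\dot\eta_r=-d_r(t)\eta_r$ wherever the denominator below is nonzero, with

$$d_r(t)=d_0+b_r-b_r\frac{x^\sigma/\sigma!}{E(x)},\qquad x=-tb_r.$$

Put $\theta=\frac18(\delta/(2L))^{1/\sigma}\le\frac18$ and $t_0=\theta\sigma/L$. For $|t|\le t_0$, we have $|x|\le\theta\sigma$, so

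$$\frac{|x|^\sigma}{\sigma!}\le(e\theta)^\sigma\le\Big(\frac{e^{9/8}}8\Big)^\sigma\frac\delta{2L}\,e^x\le\frac\delta{4L}\,e^x.$$

The terms of the exponential series after degree $\sigma$ decrease with ratio at most $1/8$. Thus $|e^x-E(x)|\le|x|^\sigma/\sigma!\le e^x/2$, and $E(x)\ge e^x/2$. It follows that $|d_r(t)-d_0-b_r|\le\delta/2$, so $d_r(t)\in I_r$. Give the other modes constant rates.

By Lemma 3, the function $e^{-(\beta+d_0)t}\nu(\mathbf q(t))$ is nondecreasing on $[-t_0,t_0]$. Also $\mathbf q(t_0)\ne0$, since $E(x)>0$. Applying a norming functional of $\mathbf q(t_0)$ and normalizing, we obtain a real polynomial $Q$ of degree at most $\sigma$ with

$$Q(t_0)=1,\qquad |Q|\le e^{-(\beta+d_0)t_0}\ \text{ on }[-t_0,0].$$

By Chebyshev's inequality for polynomials, a polynomial of degree at most $\sigma$ bounded by one on $[-1,1]$ has modulus at most $T_\sigma(3)\le6^\sigma$ at $3$. Hence $(\beta+d_0)t_0\le\sigma\ln6$. Since $8\ln6<15$, this gives (10). ∎

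The exponent in (10) is sharp for every $m<R/2$. Fix distinct endpoints $d_r^+$, let $\delta\le\delta_r\le\kappa\delta$, and put $\sigma=\lceil R/m\rceil-2$. Split the modes into $m$ classes of size at most $\sigma+2$. For large $\beta$, the sum in (3) is at most $C\delta\beta^\sigma$. Thus, as $\delta\to0$, the supremal rate with $m$ actuators has the exact order

$$\delta^{-1/(\lceil R/m\rceil-2)},$$

both for the LMI and for arbitrary causal controllers.

Proposition 4 also gives the order of $m_{\rm cau}$ in the setting of Proposition 3. Choose $s>0$ in the support of $\mu$, and put $d_0=s-\beta$ and $L=s/(15e)$. Eventually the window contains $N\ge cR$ intervals, while $1\le m_{\rm cau}\le m_{\rm LMI}=o(R)$. Then (10) gives $N/m_{\rm cau}\le2+\ln(2L/\delta)$. Hence $m_{\rm cau}$ also has order $R/\ln(1/\delta)$, with constants depending on $\mu$.

### B. Arbitrarily Large Rates

Let $\omega$ be the largest number of intervals $I_r$ with a common point. The next result makes no assumption on the widths.

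**Proposition 5.** Suppose that no $I_r$ lies in the interior of another. Then, for all sufficiently large $\beta$,

$$m_{\rm LMI}(\beta)=m_{\rm lin}(\beta)=m_{\rm cau}(\beta)=m_*:=\max\{\omega,\lceil R/2\rceil\}.$$

A single zero-one matrix $\mathbf B$ with $m_*$ columns makes (2) feasible for every $\beta$. The lower bounds also hold for nested intervals.

*Proof.* Order the modes so that both $d_r^-$ and $d_r^+$ are nondecreasing. If $I_r$ met $I_{r+m_*}$, then $d_r^+$ would lie in $I_r,\ldots,I_{r+m_*}$, contradicting $m_*\ge\omega$. Since $2m_*\ge R$, the residue classes modulo $m_*$ are singletons or pairs with disjoint intervals. By Lemma 2(i), they are groups for every $\beta$.

For large $\beta$, Lemmas 1 and 3 give $m_{\rm lin},m_{\rm cau}\ge\omega\ge1$. Proposition 4 with $N=R$ excludes $m_{\rm cau}<R/2$.

Finally, apply Proposition 1 to all modes with $s_0=\beta$, $\delta=\min_r\delta_r$, and $J_r=[p_r-\delta,p_r]$. Each $\ell_r$ has order $1/\beta$, and $m_{\rm lin}\le R$. Thus (4) becomes

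$$R\ln\beta\le2m_{\rm lin}\ln\beta+O(1),$$

which forces $2m_{\rm lin}\ge R$ for large $\beta$. ∎

## VI. Examples

### A. The Three-Mode Elastic Model

The first feedback example of [1] has $k=4$, $\boldsymbol\lambda=(0.15,-0.30,-0.55)$, and $\Omega=[0.8,1.2]^3$. Its rate intervals are

$$[0.288,\,0.648],\qquad[-1.296,\,-0.576],\qquad[-2.376,\,-1.056].$$

Here $m_*=2$, so the two actuators used there are minimal for large rates, and no smaller box with nonempty interior permits one. After rewiring, two actuators also accommodate a fourth mode with $\lambda_4=0.5$, whose interval is $[0.96,2.16]$. They cannot achieve arbitrarily large rates on any system with five modes.

### B. Many Softening Modes

Let $k=4$, $\lambda_r=(1+r/R)/3$, and $\Omega=[1-\epsilon,1]^R$ with $\epsilon=1/(5R)$. Then $d_r^+=1+r/R$ and $\epsilon\le\delta_r<4\epsilon$, so the intervals are pairwise disjoint. The single actuator $\mathbf B=\mathbf 1$ therefore makes the linearization controllable at every point of $\Omega$.

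The measure $\mu$ is uniform on $[a,b]=[1+\beta,2+\beta]$. On $(a,b)$, its potential has derivative $\ln\frac{b^2-s^2}{s^2-a^2}$, and outside this interval it decreases away from the endpoints. Hence

$$U_\mu=b\ln\frac{b+s_*}{b-s_*}-a\ln\frac{s_*+a}{s_*-a},\qquad s_*=\sqrt{\frac{a^2+b^2}2}.$$

For $\beta=1$, this gives $U_\mu\approx3.31$. Despite pointwise controllability from one input, linear feedback needs $(U_\mu+o(1))R/\ln R$ actuators, and causal nonlinear tracking needs the same order. For fixed $R$ and large $\beta$, all three numbers equal $\lceil R/2\rceil$.

## VII. Conclusion

In this article, we related the number of actuators needed for contraction control of odeco systems to the geometry of the modal rate intervals. At a fixed rate, with regularly distributed intervals of comparable width $\delta$, an actuator serves on average a number of modes of order $\ln(1/\delta)$. At arbitrarily large rates, it serves at most two on average. The lower bounds concern performance at all operating points, or for all references, in a box, which is what the vertex LMI certifies. They do not concern the stabilization of one fixed equilibrium.

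Three questions remain open. We have not found a constant-factor formula for widely different widths, the exact large-rate number for nested intervals, or the sharp asymptotic constant for causal nonlinear controllers.
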